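\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf Unbounded Solutions and a Sharp Quadratic Threshold for
Output-Coupled Semi-Passive Systems with Non-Coercive Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ systems with outputs $y_i$ and internal states $z_i$,
\begin{equation}\label{node}
\dot y_i=f_i(y_i,z_i)+u_i,\qquad \dot z_i=q_i(y_i,z_i),\qquad
y_i\in\R^m,\quad z_i\in\R^{m_i},
\end{equation}
coupled with gain $\gamma>0$ and constant weights $a_{ij}\ge0$ through
\begin{equation}\label{coupling}
u_i=-\gamma\sum_{j=1}^n a_{ij}(y_i-y_j),
\end{equation}
over a directed graph with a spanning tree. Each system is strictly
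semi-passive: its storage function is radially unbounded, but its
dissipation rate is only required to be positive outside a ball. Without
internal states, the solutions are known to be ultimately bounded,
uniformly in $\gamma\ge\gamma_o>0$ \cite{LMPL}. We show that quadratic
growth of the internal dynamics is the limit of this result.

For $\dot z=-z+(b(y),y,0)^\top$, where $b$ is any smooth nondecreasing
function with $b(0)=0$ that is not $O(y^2)$ at infinity, we construct one
smooth strictly semi-passive system whose copies have an open set of
unbounded solutions, on every such graph with $n\ge2$ and for every gain.
Hence the Pogromsky--Nijmeijer synchronization theorem is false under this
definition of strict semi-passivity. Conversely, if the internal states
obey an exponential Lyapunov estimate with forcing at most quadratic in the
output, the solutions are ultimately bounded for every gain. The bounds are
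uniform in $\gamma\ge\gamma_o$ if the root nodes also obey an incremental
form of that estimate. Without the latter, uniformity can fail even for
linear internal dynamics.
\end{abstract}

\section{Preliminaries}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and its
induced matrix norm, and \emph{smooth} means $C^\infty$. Two smooth
functions $\chi,\varphi:\R\to[0,1]$ are fixed throughout. The first is
nondecreasing, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on
$[1,\infty)$. The second is supported in $[0,3]$ and equals $1$ on $[1,2]$.

\subsection{Leaders and Followers}

The graph $\mathcal G$ has an edge from $j$ to $i\ne j$ when $a_{ij}>0$.
Its Laplacian is defined by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$. A node from
which all nodes can be reached is a \emph{leader}, or root, and the other
nodes are \emph{followers}. Leaders exist exactly when $\mathcal G$ has a
directed spanning tree. They form a strongly connected subgraph that
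receives no edge from a follower. Listing them first gives
\begin{equation}\label{blocks}
L=\begin{bmatrix}L_\ell&0\\-A_{\ell f}&M_f\end{bmatrix}.
\end{equation}
The subscripts $\ell$ and $f$ also denote the corresponding parts of a
vector. The facts that we need about \eqref{blocks} are recalled in
Lemma~\ref{lem:graph} in the Appendix.

\subsection{Record Times}

Let $W$ be a real function of time $s\ge t_0$ and let $\epsilon\in[0,1]$.
We call $t>t_0$ an \emph{$\epsilon$-record} of $W$ if
$W(s)+\epsilon s\le W(t)+\epsilon t$ for all $s\in[t_0,t]$. As in
F.~Riesz's rising sun lemma, such times give control of averages over all
past windows.

\begin{lemma}\label{lem:record}
Let $W$ be $C^1$ with $\dot W\le h-D$, where $h\ge0$ is constant and
$D\ge0$ is continuous. If $t$ is an $\epsilon$-record, then
$\dot W(t)\ge-\epsilon$ and, for all $s\in[t_0,t]$ and $\lambda>0$,
\[
D(t)\le h+1,\qquad \int_s^tD\le(h+1)(t-s),\qquad
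\int_{t_0}^te^{-\lambda(t-r)}D(r)\,dr\le\frac{h+1}{\lambda}.
\]
\end{lemma}

\begin{proof}
The first three claims follow from $W(s)-W(t)\le\epsilon(t-s)$ and
$D\le h-\dot W$. By Fubini's theorem, the last integral equals
\[
\lambda\int_0^\infty e^{-\lambda r}\int_{\max\{t_0,t-r\}}^tD(s)\,ds\,dr
\le\lambda(h+1)\int_0^\infty re^{-\lambda r}dr=\frac{h+1}{\lambda}.
\qedhere
\]
\end{proof}

\subsection{Strictly Passive Systems with a Clock}

Our examples are built from systems of the form
\begin{equation}\label{clock}
\dot y=f_0(y,z)+u,\qquad \dot z=-z+g(y),\qquad
y\in\R,\quad z=(\zeta,\xi,\tau)^\top\in\R^3,
\end{equation}
where $g=(g_1,g_2,0)^\top$ is smooth and $g(0)=0$. For $\xi,\tau>0$, the
\emph{clock} $\theta:=\log(\xi/\tau)$ satisfies $\dot\theta=g_2(y)/\xi$. It
stops when $y=0$, which allows a storage function to depend on it almost
arbitrarily.

We call $\alpha:[0,\infty)\to[0,\infty)$ \emph{slow} if
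$z\mapsto\alpha(|z|)$ is smooth, $\alpha(0)=0$, $\alpha'>0$ on
$(0,\infty)$, and $\alpha(s)\to\infty$, $s\alpha'(s)\to0$ as $s\to\infty$.
An example is $\log\log(e+s^2)$.

\begin{lemma}\label{lem:clock}
Let $\alpha$ be slow, and let $F:\R\to[0,\infty)$ and $B:\R\to[1,\infty)$
be smooth, with $B(\theta)\to\infty$ as $\theta\to+\infty$. There is a
smooth $f_0$ with $f_0(0,0)=0$ such that \eqref{clock} satisfies
$\dot V=2yu-H$, where $V$ and $H$ are smooth and positive definite and $V$
is radially unbounded. Moreover, for $z$ in
\[
\Omega:=\{z:\ \xi>1/4,\ \tau>0,\ \zeta>B(\theta)\}
\]
we have
\begin{equation}\label{balance}
2yf_0(y,z)=-F'(\theta)\dot\theta-w,
\end{equation}
where
\begin{equation}\label{w}
w:=\frac{\alpha'(|z|)}{|z|}\,z^\top g(y)
=\frac{d}{dt}\alpha(|z|)+|z|\alpha'(|z|).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
U(z):=\alpha(|z|)+\chi(4\xi)\,\chi\big(\zeta/B(\theta)\big)\,F(\theta),
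\]
with the second term set to zero unless $\xi,\tau>0$. That term vanishes
for $\xi<1/8$. It also vanishes near each point with $\xi\ge1/8$ and
$\tau=0$, because there $B(\theta)\to\infty$ as $\tau\downarrow0$ while
$\zeta$ stays bounded. So $U$ is smooth, positive definite and radially
unbounded. Since $\theta$ is constant on rays from the origin, the second
term is nondecreasing along them. Hence
$z^\top\nabla U(z)\ge|z|\alpha'(|z|)>0$ for $z\ne0$.

The function $g(y)/y$ extends smoothly to $y=0$. Following the standard
passivation formula \cite{BIW}, let
\[
f_0(y,z):=-\frac12\nabla U(z)^\top\frac{g(y)}{y}-\big(1-\chi(\zeta)\big)y,
\qquad V:=y^2+U(z).
\]
Then $\dot V=2yu-H$ with $H=z^\top\nabla U(z)+2(1-\chi(\zeta))y^2$, which
is positive definite. On the open set $\Omega$ we have $\chi(\zeta)=1$ and
$U=\alpha(|z|)+F(\theta)$, and \eqref{balance} follows.
\end{proof}

\section{Problem formulation}

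Let $f_i$ and $q_i$ in \eqref{node} be continuous, let $x_i:=(y_i,z_i)$,
and let $x$ stack the $x_i$. We allow $m_i=0$, that is, nodes without an
internal state.

\begin{assumption}\label{ass:graph}
There is at least one leader in $\mathcal G$.
\end{assumption}

For a set of gains $\Gamma\subset(0,\infty)$, we consider two properties of
\eqref{node}--\eqref{coupling}. With $\Gamma=[\gamma_o,\infty)$ they are
those studied in \cite{LMPL}.

\begin{enumerate}[label={(P\arabic*)},leftmargin=*]
\item\label{P1} \emph{Uniform boundedness on $\Gamma$.} To each $r_o>0$
corresponds an $R$ such that every maximal solution with $\gamma\in\Gamma$
and $|x(0)|\le r_o$ satisfies $|x(t)|\le R$ for all $t\ge0$.
\item\label{P2} \emph{Uniform ultimate boundedness on $\Gamma$.} There is
an $r$, and to each $r_o>0$ corresponds a $T$, such that every such
solution satisfies $|x(t)|\le r$ for all $t\ge T$.
\end{enumerate}

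\begin{assumption}[Strict semi-passivity]\label{ass:sp}
There is $\rho>0$ such that each node has a radially unbounded $C^1$
function $V_i\ge0$ and a continuous function $H_i$, positive for
$|x_i|\ge\rho$, with
\begin{equation}\label{sp}
\dot V_i\le2y_i^\top u_i-H_i(x_i)\qquad\text{for all }x_i,\ u_i.
\end{equation}
\end{assumption}

Both sides of \eqref{sp} are affine in $u_i$, so $\nabla_{y_i}V_i=2y_i$ and
\begin{equation}\label{split}
V_i(x_i)=|y_i|^2+V_i(0,z_i)\ge|y_i|^2.
\end{equation}
After enlarging $H_i$, we may and do assume that \eqref{sp} is an equality.

\begin{remark}[Earlier work]\label{rem:earlier}
Semi-passivity is due to Pogromsky \cite{Pog}. The usual proof of
boundedness adds up the storage functions and uses that $\sum_iH_i(x_i)$ is
nonnegative outside a ball; see \cite[Proposition~2.1]{STN}. This step is
valid when each $H_i$ is coercive, that is, radially unbounded, as assumed
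in \cite[Proposition~7]{CDB}. It does not follow from
Assumption~\ref{ass:sp}: one node may stay where $H_i<0$ and feed another
that is far away but dissipates little.

Lazri, Maghenem, Panteley and Lor\'ia \cite{LMPL} overcome this when all
$m_i=0$; see also \cite{PL,LPL}. In that case a large network state is
either far from agreement, so that the coupling dissipates, or large at
every node. They obtain \ref{P1} and \ref{P2} on $[\gamma_o,\infty)$ from
Assumptions~\ref{ass:graph} and~\ref{ass:sp} alone.

With internal states this alternative is lost. The customary additional
hypothesis is convergence: for a positive definite $C^2$ function $V_0$ and
some $a>0$,
\begin{equation}\label{conv}
\nabla V_0(z-z')^\top\big(q(y,z)-q(y,z')\big)\le-a|z-z'|^2
\qquad\text{for all }y,z,z'.
\end{equation}
The theorem of Pogromsky and Nijmeijer \cite{PN}, as stated in
\cite[Definition~2.1 and Theorem~1]{STN}, concerns identical strictly
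semi-passive systems that satisfy \eqref{conv}, on a connected undirected
graph, with $H$ positive outside a ball. It asserts ultimate boundedness
for every gain and global synchronization for large gains.
Theorem~\ref{thm:escape} below refutes both assertions in this generality.
The case of coercive $H$ is not affected.
\end{remark}

What is missing from \eqref{conv} is a limit on how strongly the output
drives the internal state. In the next two assumptions, $\lambda>0$ and
$c_0,c_1\ge0$ are constants, derivatives are taken along
$\dot z_i=q_i(y_i,z_i)$, and the inequalities hold at all states.

\begin{assumption}[Quadratic growth]\label{ass:growth}
Each node has a radially unbounded $C^1$ function $N_i(z_i)\ge0$ with
\begin{equation}\label{growth}
\dot N_i\le-\lambda N_i+c_0+c_1|y_i|^2.
\end{equation}
\end{assumption}

\begin{assumption}[Incremental quadratic growth]\label{ass:incr}
Each ordered pair of distinct leaders has a $C^1$ function
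$N_{ij}(z_i,z_j)\ge0$ such that $N_{ij}+|z_j|$ is radially unbounded and
\begin{equation}\label{incr}
\dot N_{ij}\le-\lambda N_{ij}+c_0+c_1\big(|y_i|+|y_j|\big)|y_i-y_j|.
\end{equation}
\end{assumption}

Both assumptions hold trivially when there are no internal states. No
relation between these functions and the storage functions is required.

\section{Main results}

We begin with the counterexample. One may take $b(y)=y^3$.

\begin{theorem}[Unbounded solutions]\label{thm:escape}
Let $b:\R\to\R$ be smooth and nondecreasing, with $b(0)=0$ and
$\sup_y|b(y)|/(1+y^2)=\infty$. There is a smooth $f:\R^4\to\R$, with
$f(0,0)=0$, such that
\begin{equation}\label{example}
\dot y=f(y,z)+u,\qquad \dot z=-z+\big(b(y),\,y,\,0\big)^\top
\end{equation}
satisfies Assumption~\ref{ass:sp} with a smooth positive definite storage
function and has the following property. Take any graph with $n\ge2$ nodes
in which node $1$ is a leader, and any $\gamma>0$. Then the network of $n$
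copies of \eqref{example} has a nonempty open set of initial states from
which the solution exists for all $t\ge0$, $x_1$ is bounded, and
\[
|z_i(t)|\to\infty\quad\text{as }t\to\infty,\qquad i=2,\dots,n.
\]
\end{theorem}

System \eqref{example} satisfies \eqref{conv} with $V_0(z)=|z|^2/2$. The
solutions above are unbounded and do not synchronize, which gives the claim
in Remark~\ref{rem:earlier}.

The idea is as follows. Node $1$ stays near an equilibrium and supplies a
little power. The other nodes store it, and their clocks trigger short
output pulses. A pulse of height $Y$ and duration $\Delta$ costs energy of
order $\gamma Y^2\Delta$ in the coupling, and it raises $\zeta$ by about
$b(Y)\Delta$. If $b(Y)/Y^2$ is unbounded, the cost can tend to zero while
the effect tends to infinity. This use of tall, short pulses is akin to the
peaking phenomenon \cite{SK}.

\begin{proof}
Replacing $(y,z,u)$ by $(-y,-z,-u)$ and $b(y)$ by $-b(-y)$ if necessary, we
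assume that $\limsup_{y\to+\infty}b(y)/y^2=\infty$. Let
$g(y):=(b(y),y,0)^\top$.

\medskip\noindent 1) \emph{Construction of the system}:
for each integer $k\ge1$, let $\beta_k$ be the maximum of $b(Y)/Y^2$ on
$[1,k^{1/4}]$, attained at $Y_k$. Then $\beta_k$ is nondecreasing and tends
to infinity. Set $B(1):=1$ and
$B(k+1):=\min\{2B(k),1+\sqrt{\beta_k}\}$, and extend $B$ to a smooth
nondecreasing function $\R\to[1,\infty)$. With $K:=32e^6$, we have
\[
B(k)\to\infty,\qquad B(k+1)\le2B(k),\qquad
\varepsilon_k:=KB(k)/\beta_k\to0.
\]
Fix $k_1\ge1$ such that $\beta_k>0$ and $\varepsilon_k\le1/6$ for
$k\ge k_1$, and define
\[
p(\theta):=\sum_{k\ge k_1}Y_k^2\,
\varphi\Big(\frac{Y_k(\theta-k)}{\varepsilon_k}\Big),\qquad
F(\theta):=\chi(\theta)\sqrt{|\theta|}-p(\theta).
\]
The $k$th term of $p$ is supported in $[k,k+1/2]$ and is at most $\sqrt k$.
So $F$ is smooth and nonnegative. Let
$\bar B_k:=KB(k)+b(2+k^{1/4})+3$. By Lemma~\ref{lem:slow} in the Appendix,
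there is a slow $\alpha$ with
\begin{equation}\label{slowchoice}
\alpha(\bar B_k)-\alpha(B(k))\to0.
\end{equation}

Let $f_0$ be given by Lemma~\ref{lem:clock}, and put
$\rho_0:=1+\max_{|y-1|\le1/2}|g(y)|$. Using a smooth cutoff, modify $f_0$
on a compact subset of $\{y>0,\ |z|<\rho_0+1\}$ to obtain a smooth $f$ with
\[
f(y,z)=1-y\qquad\text{for }|y-1|\le1/2,\ |z|\le\rho_0.
\]
This changes $H$ only on a compact set, so Assumption~\ref{ass:sp} holds.
The construction depends on neither the graph nor the gain.

\medskip\noindent 2) \emph{Choice of the initial states}:
now fix the graph and $\gamma$. For $i\ge2$, let $p_i:=p(\theta_i)$ and let
$\eta_i:=\sqrt{y_i^2-p_i}$ be the output with its pulses removed. Put
$p_1:=0$, $\eta_1:=y_1$ and
\[
X:=(\eta_1-1,\dots,\eta_n-1,\ \xi_2-1,\dots,\xi_n-1)^\top.
\]
With $E:=\operatorname{diag}(1,0,\dots,0)$ and $J:=[\,0\ \ I_{n-1}]$, the
matrix
\[
A:=\begin{bmatrix}-\gamma L-E&0\\J&-I_{n-1}\end{bmatrix}
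\]
is Hurwitz. Indeed, $\gamma L+E$ is the follower block of the graph with
weights $\gamma a_{ij}$ enlarged by one new node with a unit edge to node
$1$, so Lemma~\ref{lem:graph} applies. Fix $M\ge1$ and $\mu>0$ with
$|e^{At}|\le Me^{-\mu t}$ for $t\ge0$.

Let $k_0\ge k_1$ be an integer with $B(k_0)>\rho_0+1$, to be enlarged in
step~4. Let $\mathcal O$ be the open set of states such that
\[
z_i\in\Omega,\quad\theta_i>k_0,\quad y_i>\sqrt{p_i}\quad(i\ge2),
\qquad |z_1|<\rho_0,\qquad |X|<1/2.
\]
In $\mathcal O$ we have $f=1-y$ at node $1$ and $f=f_0$ at all other nodes.
We start from any state of $\mathcal O$ with
\begin{equation}\label{init}
|X|<\frac1{8M},\qquad k_0+\frac12<\theta_i<k_0+1,\qquad
\frac K4B(k_0)<\zeta_i<KB(k_0)\quad(i\ge2).
\end{equation}
These states form a nonempty open set. Let $[0,t^*)$ be the largest
interval on which the solution exists and lies in $\mathcal O$. Steps 3
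and~4 concern this interval.

\medskip\noindent 3) \emph{Estimates over one period}:
fix $i\ge2$ and omit the index. \emph{Period $k$} is the set of times in
$[0,t^*)$ with $\theta\in[k,k+1]$; here $k\ge k_0$. Since
$\eta,\xi\in(1/2,3/2)$ and $y\ge\eta$, we have $\dot\theta=y/\xi>1/3$. When
$\theta\in[k+1/2,k+1]$ we have $y=\eta$, so $\dot\theta<3$. Thus every
period lasts at most $3$, and every complete period lasts at least $1/6$.
As $y\ge\sqrt p$,
\begin{equation}\label{cost}
\int_{\text{period }k}p\,dt=\int\frac{p\,\xi}{y}\,d\theta
\le\frac32\int_k^{k+1}\sqrt p\,d\theta\le5\varepsilon_k.
\end{equation}

In a complete period $k$, we have $p=Y_k^2$ on a $\theta$-interval of
length $\varepsilon_k/Y_k$. There $Y_k\le y\le2Y_k$. Since $b$ is
nondecreasing and $b(y)\ge0$ throughout,
\[
\int_{\text{period }k}b(y)\,dt
\ge b(Y_k)\cdot\frac1{4Y_k}\cdot\frac{\varepsilon_k}{Y_k}=\frac K4B(k).
\]
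Two periods last at most $6$, and $\dot\zeta=-\zeta+b(y)$. Hence, for
$k\ge k_0+1$, we have $\zeta\ge e^{-6}KB(k)/4=8B(k)\ge2B(k+2)$ throughout
period $k+1$. In periods $k_0$ and $k_0+1$, condition \eqref{init} gives
$\zeta\ge2B(k_0+2)$ in the same way. Therefore
\begin{equation}\label{barrier}
\zeta\ge2B(\theta)\qquad\text{on }[0,t^*).
\end{equation}

Up to the end of period $k$ we have $y\le2+k^{1/4}$, so
$\zeta\le\max\{\zeta(0),b(2+k^{1/4})\}$. Also $0<\tau<\xi<3/2$. Thus
\begin{equation}\label{size}
B(k)\le|z|\le\bar B_k\qquad\text{in period }k.
\end{equation}
The entries of $z$ and $g(y)$ are nonnegative, so $w\ge0$. By \eqref{w} and
\eqref{size},
\begin{equation}\label{loss}
\int_{\text{period }k}\Big(w+\frac d{dt}\sqrt\theta\Big)dt
\le\alpha(\bar B_k)-\alpha(B(k))+3\sup_{s\ge B(k)}s\alpha'(s)
+\frac1{2\sqrt k}.
\end{equation}
In view of \eqref{slowchoice}, the right-hand sides of \eqref{cost} and
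\eqref{loss} tend to zero as $k\to\infty$. They depend on neither $k_0$ nor
the solution.

\medskip\noindent 4) \emph{The pulses are a small perturbation}:
for $i\ge2$, equation \eqref{balance} gives
$\frac d{dt}\eta_i^2=2y_iu_i-w_i-\frac d{dt}\sqrt{\theta_i}$. Hence
\[
\dot\eta_1=1-\eta_1-\gamma(Ly)_1,\qquad
\dot\eta_i=-\gamma\frac{y_i}{\eta_i}(Ly)_i
-\frac1{2\eta_i}\Big(w_i+\frac d{dt}\sqrt{\theta_i}\Big),
\]
and $\dot\xi_i=-\xi_i+\eta_i+(y_i-\eta_i)$. For every node $j$,
\[
0\le y_j-\eta_j=\frac{p_j}{y_j+\eta_j}\le\min\{p_j,\sqrt{p_j}\}.
\]
In particular $(y_i-\eta_i)(y_j-\eta_j)\le p_i+p_j$. It follows that, for
every $i$,
\[
\frac{y_i}{\eta_i}(Ly)_i-(L\eta)_i
=\frac{y_i-\eta_i}{\eta_i}\big(L\eta+L(y-\eta)\big)_i+\big(L(y-\eta)\big)_i
\]
is bounded in modulus by a constant times $\sum_jp_j$. Since $L$
annihilates constant vectors, we obtain
\[
\dot X=AX+d(t),\qquad
|d|\le C\sum_{j\ge2}\Big(p_j+w_j+\frac d{dt}\sqrt{\theta_j}\Big),
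\]
where $C$ depends only on $L$ and $\gamma$.

An interval $I\subset[0,t^*)$ of length at most $1$ meets at most eight
periods of each node. By \eqref{cost} and \eqref{loss}, we can choose $k_0$
so large, depending only on $b$, $L$ and $\gamma$, that
$\int_I|d|\le(1-e^{-\mu})/(8M)$ for all such $I$. Variation of constants
then gives
\begin{equation}\label{small}
|X(t)|\le M|X(0)|+\frac M{1-e^{-\mu}}\sup_I\int_I|d|\le\frac14.
\end{equation}
Moreover, $|z_1(t)|\le\max\{|z_1(0)|,\rho_0-1\}$.

If $t^*$ were finite, each node would go through finitely many periods. By
\eqref{barrier}, \eqref{size} and \eqref{small}, the solution would then
stay in a compact subset of $\mathcal O$, contradicting the definition of
$t^*$. So $t^*=\infty$ and $x_1$ is bounded. For $i\ge2$ we have
$\theta_i\to\infty$, and $\zeta_i\to\infty$ by \eqref{barrier}.
\end{proof}

At quadratic growth, escape is impossible. Part (ii) of the next theorem
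contains the two boundedness results of \cite{LMPL} as the case $m_i=0$.

\begin{theorem}[Uniform ultimate boundedness]\label{thm:bound}
Let Assumptions \ref{ass:graph}--\ref{ass:growth} hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Properties \ref{P1} and \ref{P2} hold on every compact interval
$\Gamma=[\gamma_o,\gamma_1]\subset(0,\infty)$.
\item If Assumption~\ref{ass:incr} also holds, they hold on
$\Gamma=[\gamma_o,\infty)$ for every $\gamma_o>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the cascade decomposition and the weighted sums of storage functions
of \cite{LMPL}. Here these sums may increase at arbitrarily large states,
so we estimate them at their record times. Let $\gamma\in\Gamma$ and
$|x(0)|\le r_o$. Constants $C$ depend only on the network and on $\Gamma$.
We work on the maximal interval of existence, which the bounds will show to
be $[0,\infty)$. Choose $h\ge0$ with $H_i\ge-h$ for all $i$.

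\medskip\noindent 1) \emph{The leaders at a record time}:
in steps 1 and~2, indices range over the leaders. With $v$ from
Lemma~\ref{lem:graph}, let $W:=\sum_iv_iV_i$. From
$2y_i^\top(y_i-y_j)=|y_i-y_j|^2+|y_i|^2-|y_j|^2$ and $v^\top L_\ell=0$, we
get
\begin{equation}\label{Wdot}
\dot W=h-D,\qquad
D:=\sum_iv_i(H_i+h)+\gamma\sum_{i,j}v_ia_{ij}|y_i-y_j|^2\ge0.
\end{equation}
Let $\delta:=\max_{i,j}|y_i-y_j|$. The leaders are strongly connected, so
\begin{equation}\label{byD}
\gamma\delta^2\le CD,\qquad H_j\le CD,\qquad
|u_j|\le C\gamma\delta\le C\sqrt{\gamma D}.
\end{equation}
Choose $T_0=T_0(r_o)>0$ so that each $N_i$, and in case (ii) each $N_{ij}$,
is at most $e^{\lambda T_0}$ on $\{|x|\le r_o\}$.

We claim that there is $\sigma$, independent of $r_o$ and of
$\gamma\in\Gamma$, such that $W(t)\le\sigma$ whenever $t\ge T_0$ is an
$\epsilon$-record of $W$ (with $t_0=0$) and $|x_j(t)|\le\rho$ for some $j$.

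To see this, we follow node $j$ backward in time. By the equality in
\eqref{sp}, together with \eqref{split}, \eqref{byD} and
$\gamma\ge\gamma_o$,
\[
\frac d{ds}\sqrt{1+V_j}=\frac{2y_j^\top u_j-H_j}{2\sqrt{1+V_j}}
\ge-|u_j|-CD\ge-C\sqrt\gamma\,(1+D).
\]
Integrating over $[s,t]$ and using Lemma~\ref{lem:record}, we obtain
\begin{equation}\label{backward}
|y_j(s)|\le\sqrt{1+V_j(x_j(s))}\le C\sqrt\gamma\,(1+t-s),
\qquad0\le s\le t.
\end{equation}
In case (i), $\gamma\le\gamma_1$, so at time $s$ every leader $i$ satisfies
\[
|y_i|^2\le2|y_j|^2+2\delta^2\le C\big((1+t-s)^2+D\big).
\]
In case (ii), the powers of $\gamma$ in \eqref{byD} and \eqref{backward}
cancel:
\begin{align*}
\big(|y_i|+|y_j|\big)|y_i-y_j|&\le2|y_j|\delta+\delta^2\\
&\le\frac{|y_j|^2}{\gamma}+(\gamma+1)\delta^2\le C\big((1+t-s)^2+D\big).
\end{align*}
For $i\ne j$, let $N$ stand for $N_i$ in case (i) and for $N_{ij}$ in case
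(ii). Then \eqref{growth} or \eqref{incr}, with Lemma~\ref{lem:record},
gives
\[
N(t)\le e^{-\lambda t}N(0)
+C\int_0^te^{-\lambda(t-s)}\big((1+t-s)^2+D(s)\big)ds\le C.
\]
As $|z_j(t)|\le\rho$, this bounds $z_i(t)$ in both cases. Finally,
$D(t)\le h+1$ gives $|y_i(t)|\le\rho+\delta(t)\le C$. The claim follows.

\medskip\noindent 2) \emph{Bounds for the leaders}:
suppose that $\epsilon\in[0,1]$ is such that, along the solution,
$H_j(x_j)\le\epsilon$ implies $|x_j|\le\rho$. Given $t$, let $t'$ maximize
$W(s)+\epsilon s$ on $[0,t]$. If $t'>T_0$, then $t'$ is an
$\epsilon$-record, so $\sum_iv_iH_i\le-\dot W\le\epsilon$ at $t'$. Some
leader then has $|x_j(t')|\le\rho$, and the claim gives
$W(t)\le W(t')\le\sigma$. If $t'\le T_0$, we use $\dot W\le h$. In either
case,
\begin{equation}\label{Wbound}
W(t)\le\max\big\{\sigma,\ W(0)+(h+1)T_0-\epsilon t\big\}.
\end{equation}
The value $\epsilon=0$ is always admissible. It yields
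$|x_\ell(t)|\le R_\ell$ for some $R_\ell=R_\ell(r_o)\ge\rho$. We may then
take any $\epsilon\in(0,1]$ smaller than
$\min_j\min_{\rho\le|x_j|\le R_\ell}H_j(x_j)$. Now \eqref{Wbound} gives
$|x_\ell(t)|\le r_\ell$ for $t\ge T_\ell(r_o)$, where $r_\ell$ does not
depend on $r_o$. None of these constants depends on $\gamma\in\Gamma$.

\medskip\noindent 3) \emph{Bounds for the followers}:
if there are followers, let $Z:=\sum_i\nu_iV_i$, summed over them, with
$\nu_i$ and $S$ from Lemma~\ref{lem:graph}. Let $2\kappa>0$ be the least
eigenvalue of $S$. By \eqref{blocks}, Young's inequality and
$\gamma\ge\gamma_o$,
\[
\dot Z\le C-2\gamma\kappa|y_f|^2+C\gamma|y_f||y_\ell|
\le C\gamma\big(1+|y_\ell|^2\big)-\gamma\kappa|y_f|^2.
\]
Suppose that $|y_\ell|\le\bar y$ from time $t_0$ on, and that $t>t_0$ is an
$\epsilon$-record of $Z$. Apply Lemma~\ref{lem:record} with
$C\gamma(1+\bar y^2)$ and $\gamma\kappa|y_f|^2$ in place of $h$ and $D$,
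and divide by $\gamma$. With \eqref{growth}, this gives, for each follower
$i$,
\begin{equation}\label{follower}
|y_f(t)|^2+N_i(z_i(t))\le C(1+\bar y^2)+e^{-\lambda(t-t_0)}N_i(z_i(t_0)).
\end{equation}

First take $t_0=0$, $\bar y=R_\ell$ and $\epsilon=0$. The maximum of $Z$ on
any interval $[0,t]$ is attained at $0$ or at a $0$-record. So
\eqref{follower} gives a bound $|x_f|\le R_f(r_o)$ at all times, which
proves \ref{P1}.

Next take $t_0=T_\ell$, $\bar y=r_\ell$ and $\epsilon=1$. Choose $T_1>0$
and $\bar Z$ such that $N_i\le e^{\lambda T_1}$ and $Z\le\bar Z$ on
$\{|x_f|\le R_f\}$. By \eqref{follower}, at every $1$-record later than
$T_\ell+T_1$ we have $Z\le\sigma_f$, where $\sigma_f$ is independent of
$r_o$ and $\gamma$. Maximizing $Z(s)+s$ over $[T_\ell,t]$ as in step~2
gives
\[
Z(t)\le\max\{\sigma_f,\ \bar Z+T_\ell+T_1-t\},\qquad t\ge T_\ell.
\]
This proves \ref{P2}.
\end{proof}

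\begin{corollary}[Exact threshold]\label{cor:exact}
Let $b$ be smooth and nondecreasing with $b(0)=0$. Fix $\gamma>0$ and a
graph with $n\ge2$ that satisfies Assumption~\ref{ass:graph}. The following
are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item For every smooth $f$ such that \eqref{example} satisfies
Assumption~\ref{ass:sp}, the network of $n$ copies of \eqref{example} has
only bounded solutions.
\item $\sup_y|b(y)|/(1+y^2)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (b) fails, so does (a), by Theorem~\ref{thm:escape}. The function
$N=\sqrt{1+|z|^2}$ satisfies $\dot N\le-N+1+|b(y)|+|y|$. So (b) implies
Assumption~\ref{ass:growth}, and Theorem~\ref{thm:bound}(i) gives (a).
\end{proof}

Theorem~\ref{thm:bound} also restores the synchronization theorem for
non-coercive $H$, under a growth condition and with a quadratic $V_0$.

\begin{corollary}[Synchronization]\label{cor:sync}
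Let Assumptions \ref{ass:graph} and~\ref{ass:sp} hold for identical nodes
with $f,q$ of class $C^1$. Suppose that \eqref{conv} holds with
$V_0(z)=z^\top Pz$, $P=P^\top>0$, and that
$|\partial q/\partial y|\le c(1+|y|)$ everywhere. Then there is $\gamma^*$
such that, for $\gamma\ge\gamma^*$, all solutions are bounded and
$|x_i(t)-x_j(t)|\to0$ for all $i,j$.
\end{corollary}

\begin{proof}
Let $N_i:=\sqrt{1+V_0(z_i)}$ and $N_{ij}:=\sqrt{1+V_0(z_i-z_j)}$. By
\eqref{conv}, for some $\lambda,C>0$,
\begin{align*}
\dot N_i&\le-\lambda N_i+\lambda+C|q(y_i,0)|,\\
\dot N_{ij}&\le-\lambda N_{ij}+\lambda+C|q(y_i,z_j)-q(y_j,z_j)|.
\end{align*}
The bound on $\partial q/\partial y$ and the inequality
$|y_i-y_j|\le1+(|y_i|+|y_j|)|y_i-y_j|$ now give \eqref{growth} and
\eqref{incr}. By Theorem~\ref{thm:bound}(ii), for $\gamma\ge1$ all
solutions end up in a ball that does not depend on $\gamma$. On this ball
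$f$ and $q$ are Lipschitz.

The rest is the classical argument \cite{PN}. Let $\tilde y$ and $\tilde z$
stack $y_i-y_1$ and $z_i-z_1$ for $i\ge2$, and let $\tilde L$ be the matrix
induced by $L$ on such differences. By Lemma~\ref{lem:graph}, $-\tilde L$
is Hurwitz, so $\Pi\tilde L+\tilde L^\top\Pi=I$ for some $\Pi>0$. In the
ball, the derivative of
$\tilde y^\top(\Pi\otimes I_m)\tilde y+\sum_{i\ge2}V_0(z_i-z_1)$ is at most
\[
-(\gamma-C)|\tilde y|^2+C|\tilde y||\tilde z|-a|\tilde z|^2,
\]
with $C$ independent of $\gamma$. This is negative definite for large
$\gamma$.
\end{proof}

Finally, Assumption~\ref{ass:incr} cannot be dropped from
Theorem~\ref{thm:bound}(ii). In the next statement one may take
$b(y)=\varepsilon y$ with any $\varepsilon\in(0,1]$. The two internal
dynamics are then linear, with arbitrarily close coefficients.

\begin{theorem}[Loss of uniformity]\label{thm:nonunif}
Let $b$ be smooth, nondecreasing and unbounded above, with $b(1)>0$ and
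$|b(y)|\le|y|$. There are two smooth systems \eqref{node} with $m=1$ and
\[
\dot z_1=-z_1,\qquad\dot z_2=-z_2+\big(b(y_2),\,b(y_2),\,0\big)^\top,
\qquad z_1,z_2\in\R^3,
\]
that satisfy Assumptions \ref{ass:sp} and~\ref{ass:growth}, such that for
$a_{12}=a_{21}=1$ neither \ref{P1} nor \ref{P2} holds on any half-line
$[\gamma_o,\infty)$.
\end{theorem}

\begin{proof}
We give an unbounded solution to the high-gain limit of the network, known
as the blended dynamics \cite{LS}. Let $f_1(y):=y(2-y^2)/(1+y^2)^3$. Then
$|2yf_1(y)|\le2$ and $2f_1(1)=1/4$. Node $1$ satisfies
Assumption~\ref{ass:sp} with $V_1=|x_1|^2$, because
$H_1=2|z_1|^2-2y_1f_1(y_1)$ is positive if $|z_1|>1$ or $y_1^2>2$.
Assumption~\ref{ass:growth} holds with $N_i=\sqrt{1+|z_i|^2}$.

For $t\in\R$, define
\[
y^*(t):=1+\sum_{k\ge1}(k^{1/4}-1)\varphi\big(30(t-k)\big),\qquad
\xi^*(t):=\int_{-\infty}^te^{-(t-s)}b(y^*(s))\,ds,
\]
and $z^*:=(\xi^*,\xi^*,e^{-t})^\top$. Then $z^*$ solves the $z_2$-equation
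with output $y^*$. We have $\xi^*\ge b(1)$ always, and
$\xi^*\ge e^{-2}b(k^{1/4})/30$ on $[k+1,k+2]$. So $\xi^*(t)\to\infty$,
while $y^*(t)+|z^*(t)|=O(t^{1/4})$, as $t\to\infty$. The clock
$\theta^*=t+\log\xi^*$ has derivative $b(y^*)/\xi^*>0$ and is a
diffeomorphism of $\R$.

Take $\alpha(s):=\log\log(e+s^2)$, let $w^*$ be \eqref{w} along
$(y^*,z^*)$, and set
\[
\Phi(t):=\int_0^t\big(2y^*f_1(y^*)-w^*\big)ds-2y^*(t)^2.
\]
We have $y^*=1$ on at least nine tenths of each interval $[k,k+1]$. So the
integral of $2y^*f_1(y^*)$ over it is at least $9/40-2/10=1/40$. By
\eqref{w}, $\int_0^tw^*=o(t)$. Hence $\Phi(t)\to+\infty$.

Choose $t_0$ so that $\Phi>1$ and $\xi^*>2$ on $[t_0,\infty)$. Choose a
smooth $F\ge0$ with $F(\theta^*(t))=\Phi(t)$ for $t\ge t_0$, and define $B$
by $B(\theta^*(t)):=1+\xi^*(t)/2$. Let $f_2$ be the function $f_0$ of
Lemma~\ref{lem:clock} for $g=(b,b,0)^\top$, so that node $2$ satisfies
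Assumption~\ref{ass:sp}. For $t\ge t_0$ we have $z^*\in\Omega$, and
\eqref{balance} gives
$2y^*f_2(y^*,z^*)=-\dot\Phi-w^*=4y^*\dot y^*-2y^*f_1(y^*)$. That is,
\begin{equation}\label{blended}
\dot y^*=\tfrac12\big(f_1(y^*)+f_2(y^*,z^*)\big).
\end{equation}

Start the network at time $t_0$ from $y_1=y_2=y^*(t_0)$, $z_1=0$,
$z_2=z^*(t_0)$. The variables $y_\pm:=(y_1\pm y_2)/2$ satisfy
\[
\dot y_+=\tfrac12(f_1+f_2),\qquad
\dot y_-=-2\gamma y_-+\tfrac12(f_1-f_2),\qquad y_-(t_0)=0.
\]
Fix $t_1>t_0$. On $[t_0,t_1]$, as long as $(y_+,y_-,z_2)$ is within
distance $1$ of $(y^*,0,z^*)$, the second equation gives
$y_-=O(1/\gamma)$. By \eqref{blended} and Gronwall's inequality, the whole
distance is then $O(1/\gamma)$. For large $\gamma$ this estimate therefore
holds up to $t_1$, so $z_2(t_1)\to z^*(t_1)$ as $\gamma\to\infty$. The
initial state is fixed and $|z^*(t_1)|\to\infty$ as $t_1\to\infty$. Hence
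\ref{P1} and \ref{P2} both fail.
\end{proof}

\begin{remark}[Sharpness and scope]
Let $\omega:[0,\infty)\to[2,\infty)$ be nondecreasing and unbounded,
however slowly it grows. Theorem~\ref{thm:escape} admits a function $b$
with $b'(y)\le|y|\,\omega(|y|)/2$. So boundedness can fail if $c_1$ is
replaced by $\omega(|y_i|)$ in \eqref{growth} and by $\omega(|y_i|+|y_j|)$
in \eqref{incr}. For the same reason, Corollary~\ref{cor:sync} fails if $c$
is replaced by $\omega(|y|)$. Theorem~\ref{thm:nonunif} admits a function
$b$ with $|b(y)|\le\omega(|y|)/3$. So uniformity in the gain can fail if
$c_0$ in \eqref{incr} is replaced by $\omega(|y_i|+|y_j|)$. In each case
one takes $N_i=\sqrt{1+|z_i|^2}$ and $N_{ij}=\sqrt{1+|z_i-z_j|^2}$.

These statements concern the full class allowed by
Assumption~\ref{ass:sp}. The function $f$ and the storage function in
Theorem~\ref{thm:escape} are smooth but not polynomial. We do not claim
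that the threshold is the same for narrower classes, such as systems with
quadratic storage functions.
\end{remark}

\section*{Appendix}

The first lemma collects standard facts; see \cite[Chapters~4 and~5]{Qu}
and the Appendix of \cite{LMPL}.

\begin{lemma}\label{lem:graph}
Under Assumption~\ref{ass:graph}, zero is a simple eigenvalue of $L$ and
the other eigenvalues have positive real parts. In \eqref{blocks}, there is
a vector $v$ with positive entries of sum $1$ such that $v^\top L_\ell=0$.
The eigenvalues of $M_f$ have positive real parts, and there is
$\Lambda=\operatorname{diag}(\nu_i)$, with all $\nu_i>0$, such that
$S:=\Lambda M_f+M_f^\top\Lambda$ is positive definite.
\end{lemma}

\begin{lemma}\label{lem:slow}
If $1\le B_k\le\bar B_k$ and $B_k\to\infty$, there is a slow $\alpha$ with
$\alpha(\bar B_k)-\alpha(B_k)\to0$.
\end{lemma}

\begin{proof}
Let $s_0:=1$, and let $s_{j+1}$ be the largest of $2s_j$ and the finitely
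many $\bar B_k$ with $B_k\le s_j$. Set
\[
\alpha(s):=\frac{s^2}{1+s^2}+\sum_{j\ge1}\frac1j\,\chi(s/s_j).
\]
The sum is locally finite and unbounded. Its $j$th term varies only on
$[s_j/2,s_j]\subset[s_{j-1},s_j]$, where it contributes at most
$(\max\chi')/j$ to $s\alpha'(s)$. So $\alpha$ is slow. If
$s_{j-1}<B_k\le s_j$, then $\bar B_k\le s_{j+1}$, and so
$\alpha(\bar B_k)-\alpha(B_k)\le2/j+1/(1+B_k^2)$. This tends to zero as
$k\to\infty$.
\end{proof}

\end{document}
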